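# Instance-Optimal Active Learning of a Convex Body

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that we hold $n$ points in $\mathbb R^d$ and must find out which of them lie in a convex body that we cannot see. We may query any point of the space. An oracle either confirms that the point is in the body or separates it from the body by a hyperplane. Every correct algorithm makes at least $\sigma$ queries, where the *separation price* $\sigma$ is the size of the smallest certificate for the instance. Har-Peled, Jones and Rahul showed that $O(\sigma\log^2 n)$ queries suffice in the plane. They asked for a better planar bound, for a guarantee of this kind in three dimensions, and for any result in higher dimensions.

We show that the separation price can be matched up to polylogarithmic factors exactly when $d\le 3$. For $d\le3$ we give a deterministic algorithm with $O(\sigma\log(2n/\sigma))$ queries, which is optimal. For $d\ge4$ there are instances with $\sigma=O(n^{1/\lfloor d/2\rfloor})$ that require $n$ queries. Our algorithm rests on an application of Helly's theorem that Bassily, Moran and Nandi used in differentially private learning.

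## 1 Introduction

A convex set is often available only through a test. Consider an engineer who has a long list of candidate designs and an expensive simulator. Given any design, listed or not, the simulator either confirms that it is feasible or returns a violated linear constraint. If the feasible set is convex, one run can decide many candidates. A violated constraint rules out everything behind it, and a few feasible designs certify their whole convex hull. How many runs are needed to decide the entire list?

Har-Peled, Jones and Rahul [HJR21] formalized this question as *active learning of a convex body*. In the worst case each point needs its own query, so the goal is to do well on the instances that allow it. Their benchmark is the separation price $\sigma$. It counts the points of the body needed to enclose the inside candidates, plus the halfspaces needed to cut off the outside candidates. No algorithm can use fewer than $\sigma$ queries, even if it was designed for the instance at hand.

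They gave a planar algorithm with $O(\sigma\log^2n)$ queries. In two and three dimensions they also obtained $O(\kappa\log n)$ queries, where $\kappa$ is the largest number of input points in convex position. The second bound is not instance-optimal, since $\kappa$ can equal $n$ while $\sigma$ is constant. They left three problems open: to improve the factor $\log^2 n$ in the plane, to find a nearly instance-optimal algorithm in $\mathbb R^3$, and to obtain any result beyond three dimensions. We answer all three.

### Contributions

- **An optimal algorithm for $d\le3$:** We give a deterministic algorithm that makes $O(\sigma\log(2n/\sigma))$ queries (Theorem 4.9). It does not need to know $\sigma$ and does not assume general position. The bound is optimal even for randomized algorithms (Theorem 5.1).

- **Impossibility for $d\ge4$:** For every algorithm there are instances with $\sigma=O(n^{1/\lfloor d/2\rfloor})$ on which it queries all $n$ points (Theorem 5.2). This construction hides a real parameter in the body. In $\mathbb R^5$, a polynomial gap persists when all coordinates and coefficients have $O(\log n)$ bits (Theorem 5.3).

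- **Algorithms in every dimension:** For every fixed $d$, $\mathrm{poly}(\sigma)\log n$ queries suffice (Theorem 4.10). We do not determine the best exponent of $\sigma$ for $d\ge4$; it is at least $\lfloor d/2\rfloor$. A separate, elementary argument gives $O(\kappa\log(2n/\kappa))$ expected queries, with no dependence on $d$ (Theorem 4.11).

**Techniques:** The vertices of an optimal certificate range over a continuum, and no finite search can be relied on to locate them. Approximating them is not enough. A small error outward may leave the body, and a small error inward may uncover many points.

Bassily, Moran and Nandi [BMN20] met a similar obstacle when learning halfspaces from public negative and private positive examples. They used Helly's theorem to show that a halfspace containing a known point set also contains an intersection of at most $d$ halfspaces that bound the hull of that set. The known points thus determine a finite family of simple sets, one of which *dominates* the unknown halfspace whatever the hidden data may be.

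We let the input points play the role of the public examples, and apply this argument to each facet of a simplex inside the hidden body. This gives a dictionary of polytopes, built without any queries, one of which lies in the simplex and contains nearly all of its input points. Querying the few vertices of that polytope certifies those points.

This already gives $\mathrm{poly}(\sigma)\log n$ queries. To make the dependence on $\sigma$ linear, we build dictionaries only for small caps of the point set, at all scales. We then show that in $\mathbb R^3$ the certificate can be cut into $O(2^i)$ simplices at scale $i$, each relevant only to a cap that holds an $O(2^{-i})$ fraction of the points.

**Related work:** The model and the use of centerpoints as queries come from [HJR21]. To our knowledge, the bounds there were the best available. The replacement of a separating plane by facet planes of the inner polytope appears earlier in work of Mitchell and Suri [MS95] on polyhedral separation. Our dictionaries are close to the Mnets of Mustafa and Ray [MR17] and the halfspace containers of Braverman, Kol, Moran and Saxena [BKMS19].

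Our decomposition lemma is a multiscale version of the vertex removal of Dobkin and Kirkpatrick [DK85]. Chazelle and Shouraboura [CS95] give a related decomposition of the region between two polytopes. Theorem 4.11 is in the spirit of the inference dimension of Kane, Lovett, Moran and Zhang [KLMZ17], whose connection to this model is discussed in [HJR21]. Theorem 5.3 uses a standard point–line grid and the lifting to $\mathbb R^5$ used by Erickson [Eri96].

## 2 Preliminaries

**Notation:** We write $\operatorname{conv}$ for the convex hull. Constants in $O(\cdot)$ may depend on $d$ and on nothing else. A *convex body* is a compact convex set with nonempty interior. Simplices and polytopes may be lower-dimensional.

**Halfspaces, cells and ranges:** A halfspace may be open or closed unless we specify which. A *cell* is an intersection of at most $2d$ closed halfspaces. Closed halfspaces and simplices are cells.

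A *range* of a finite set $U$ is a set $U\cap H$, where $H$ is a halfspace. A set of $r\ge1$ points has $O(r^d)$ ranges. Every range is cut out by a closed halfspace whose boundary avoids $U$ and whose linear functional is injective on $U$. Translating this halfspace shows that a range contains ranges of every smaller size.

We use three standard results. See [Mat02] for the first two.

**Lemma 2.1 (Centerpoints).** *Every nonempty finite $W\subset\mathbb R^d$ has a centerpoint: a point $z\in\operatorname{conv}W$ such that every closed halfspace containing $z$ contains at least $|W|/(d+1)$ points of $W$.*

**Lemma 2.2 ($\varepsilon$-nets [HW87]).** *Let $j$ depend only on $d$. For every finite $L\subset\mathbb R^d$ and $\varepsilon\in(0,1/2]$, there is a set $R\subseteq L$ of size $O(\varepsilon^{-2})$ that meets every Boolean combination of at most $j$ halfspaces containing more than $\varepsilon|L|$ points of $L$.*

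**Lemma 2.3 (Shallow cuttings [Mat92]).** *Let $d\le3$, let $U\subset\mathbb R^d$ be finite, and let $t\ge1$. There are $O(1+|U|/t)$ subsets of $U$, each of size $O(t)$, such that every range of size at most $t$ is contained in one of them.*

Lemma 2.3 is usually stated in dual form, as a cover of the first $t$ levels of an arrangement by simplices that are each crossed by $O(t)$ planes. The subsets list the planes that cross or pass below each simplex, and upper and lower halfspaces are treated separately. General position is not needed, because every range survives a sufficiently small perturbation of $U$.

## 3 Model and Definitions

An instance consists of a known set $P$ of $n\ge1$ points in $\mathbb R^d$ and an unknown convex body $C$, given by an oracle. The task is to output $P\cap C$.

**Separation oracle:** A query is any point $q\in\mathbb R^d$. If $q\in C$, the oracle *accepts*. Otherwise it *rejects* and returns a closed halfspace of its choice that contains $q$ and is disjoint from $C$.

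We count only queries. An algorithm must be correct for every body and every valid oracle. A randomized algorithm is a distribution over such algorithms.

**Definition 3.1 (Separation price).** An *inner fence* is a finite set $V\subseteq C$ with $P\cap C\subseteq\operatorname{conv}V$. An *outer fence* is a family of closed halfspaces that are disjoint from $C$ and cover $P\setminus C$. The *separation price* $\sigma$ is the minimum size of an inner fence plus the minimum size of an outer fence.

Clearly $1\le\sigma\le n$. Requiring the outer fence to enclose a bounded region would change $\sigma$ by at most $d+1$.

Call a point of $P$ *resolved* if it lies in the convex hull of the accepted queries or in a returned halfspace.

**Observation 3.2.** *An algorithm can stop if and only if all points are resolved. In particular, it makes at least $\sigma$ queries.*

*Proof.* The label of a resolved point is known. Suppose that $p$ is unresolved, and let $A$ be the set of accepted queries. The points outside all returned halfspaces form an open convex set containing $A\cup\{p\}$. Small closed neighborhoods of $\operatorname{conv}A$ and of $\operatorname{conv}(A\cup\{p\})$ are therefore both consistent with the answers, and they disagree on $p$. (If $A=\emptyset$, replace the former by a small ball near $p$ that misses $p$.)

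When all points are resolved, the accepted queries form an inner fence and the returned halfspaces form an outer fence. ∎

## 4 Learning a Convex Body

### Overview

The algorithm works in rounds. A round with budget $s$ makes $O(s)$ queries, and it resolves half of the remaining points if $s\ge4\sigma$. It first queries centerpoints until every halfspace disjoint from $C$ contains few unresolved points. This handles the points outside $C$, and it also forces all sufficiently deep points of the space to lie in $C$. The round then handles the points inside $C$ by querying the vertices of the polytopes in several dictionaries.

We start with the construction of the dictionaries.

**Lemma 4.1 (Helly's theorem [Hel23]).** *If finitely many convex sets in $\mathbb R^d$ have empty intersection, then some $d+1$ or fewer of them have empty intersection.*

The next lemma is the argument of [BMN20], applied to every halfspace that defines a cell.

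**Lemma 4.2 (Domination).** *There is a constant $c=c(d)\ge1$ with the following property. For every finite $L\subset\mathbb R^d$ and $\varepsilon\in(0,1/2]$, there is a family $\mathcal G(L,\varepsilon)$ of at most $\varepsilon^{-c}$ sets, each an intersection of at most $2d^2$ closed halfspaces, such that for every cell $T$ some $G\in\mathcal G(L,\varepsilon)$ satisfies*
$$G\subseteq T\qquad\text{and}\qquad |L\cap(T\setminus G)|\le\varepsilon|L|.$$

*Proof.* Let $R$ be the net of Lemma 2.2 for $j=2d+2d^2$. For each nonempty set $A$ of the form $R\cap T$, with $T$ a cell, fix a family $\mathcal H_A$ of $O(|R|^d)$ closed halfspaces whose intersection is $\operatorname{conv}A$. Let $\mathcal G(L,\varepsilon)$ consist of the empty set and, for each $A$, all intersections of at most $2d^2$ members of $\mathcal H_A$. There are $O(|R|^{2d^2})$ sets $A$, so the size of the family is polynomial in $1/\varepsilon$.

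Fix a cell $T$ and put $A=R\cap T$. We find a member $G$ with $A\subseteq G\subseteq T$. If $A=\emptyset$, take $G=\emptyset$.

Otherwise, let $h$ be one of the halfspaces defining $T$. The members of $\mathcal H_A$ and the complement of $h$ have empty intersection. By Lemma 4.1, so do at most $d+1$ of these sets. The complement of $h$ must be among them, since $A\neq\emptyset$. Hence at most $d$ members of $\mathcal H_A$ have their intersection inside $h$. Let $G$ be the intersection of the members obtained in this way for the at most $2d$ choices of $h$.

In both cases $T\setminus G$ misses $R$, so it contains at most $\varepsilon|L|$ points of $L$. ∎

The inclusion $G\subseteq T$ holds in all of $\mathbb R^d$, and not only on $L$. So if $T$ is a simplex inside $C$, the oracle accepts every vertex of $G$.

From here through Theorem 4.9 we assume $d\le3$.

**Corollary 4.3 (Dictionaries).** *For every finite $U$, $t\ge1$ and $\varepsilon\in(0,1/2]$, there is a family $\mathcal D(U,t,\varepsilon)$ of $O((1+|U|/t)\varepsilon^{-c})$ sets, each an intersection of at most $2d^2$ closed halfspaces, with the following property. For every cell $T$ and every halfspace $H$ with $|U\cap H|\le t$, some member $G\subseteq T$ contains all but at most $\varepsilon t$ points of $U\cap T\cap H$.*

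*Proof.* The sets $L$ of Lemma 2.3 have size at most $at$ for a constant $a\ge1$. Take the union of the families $\mathcal G(L,\varepsilon/a)$. Given $T$ and $H$, apply Lemma 4.2 to a set $L$ containing $U\cap H$. ∎

The following procedure uses a constant $\varepsilon_*\in(0,1/2]$, which is fixed in the proof of Claim 4.8.

> **Algorithm 1: $\mathsf{Round}(s)$**
>
> **Input:** A budget $s=2^J$ smaller than the number $u$ of unresolved points.
>
> 1. For $0\le i\le J$, set $t_i=u/2^i$ and $\varepsilon_i=\varepsilon_*\,2^{-(J-i)/(2c)}$.
> 2. For $i=1,\dots,J$:
>    - Let $U$ be the set of currently unresolved points.
>    - For each $G\in\mathcal D(U,t_{i-1},1/4)$, repeat five times: if $G$ still contains unresolved points, query a centerpoint of those points.
> 3. Let $U'$ be the set of points that are now unresolved.
> 4. For $i=0,\dots,J$, query all vertices of all bounded members of $\mathcal D(U',32t_i,\varepsilon_i)$.

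**Lemma 4.4 (Cost of a round).** *$\mathsf{Round}(s)$ makes $O(s)$ queries.*

*Proof.* Iteration $i$ of Step 2 makes $O(2^i)$ queries. Each dictionary member has $O(1)$ vertices, so iteration $i$ of Step 4 makes $O(2^i\varepsilon_i^{-c})=O(2^{(J+i)/2})$ queries. Both bounds sum to $O(2^J)$. ∎

We turn to the progress made in a round, beginning with Step 2.

**Lemma 4.5.** *Every closed halfspace disjoint from $C$ contains at most $t_J=u/s$ points of $U'$.*

*Proof.* Fix such a halfspace $H$. We show by induction that it contains at most $t_i$ unresolved points after iteration $i$. This is trivial for $i=0$.

In iteration $i$, Corollary 4.3 with $T=H$ gives a member $G\subseteq H$ that misses at most $t_{i-1}/4$ points of $U\cap H$. Each centerpoint queried for $G$ lies in $G$, so it is rejected. The returned halfspace resolves at least a quarter of the unresolved points of $G$. Since $(3/4)^5<1/4$, at most $t_{i-1}/4$ points of $G$ stay unresolved. In total, at most $t_{i-1}/2=t_i$ points of $H$ stay unresolved. ∎

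It follows that $C$ contains a small net for $U'$ at every scale. These nets are used only in the analysis.

**Lemma 4.6.** *There is a constant $b\ge1$ such that, for every $0\le i<J$, some set $N_i\subseteq C$ of size at most $b2^i$ meets every halfspace containing more than $16t_i$ points of $U'$.*

*Proof.* For each $G\in\mathcal D(U',16t_i,1/2)$ with $|U'\cap G|>4t_i$, put a centerpoint of $U'\cap G$ in $N_i$. Then $|N_i|=O(2^i)$.

Every closed halfspace containing a point $z\in N_i$ contains more than $t_i\ge t_J$ points of $U'$, so it meets $C$ by Lemma 4.5. Thus $z$ cannot be separated from $C$, and $z\in C$.

Now suppose that $|U'\cap H|>16t_i$. Choose a range $U'\cap H'\subseteq U'\cap H$ of size $\lfloor16t_i\rfloor\ge15t_i$, with $H'$ closed. By Corollary 4.3, some member $G\subseteq H'$ contains at least $15t_i-8t_i>4t_i$ points of $U'$. Its centerpoint belongs to $N_i$ and lies in $\operatorname{conv}(U'\cap H')\subseteq H$. ∎

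The next lemma decomposes a polytope in a way that respects all of these nets at once.

**Lemma 4.7 (Multiscale decomposition).** *Let $N_0,\dots,N_J\subset\mathbb R^d$ be any sets with $|N_i|\le b2^i$, and put $N_{-1}=\emptyset$ and $K=\operatorname{conv}\bigcup_iN_i$. There are families $\mathcal P_0,\dots,\mathcal P_J$ of pairs $(T,H)$, with $T\subseteq K$ a simplex and $H$ an open halfspace, such that:*

1. *the sets $T\cap H$ cover $K$;*
2. *$H\cap N_{i-1}=\emptyset$ for every $(T,H)\in\mathcal P_i$;*
3. *$|\mathcal P_i|\le b'2^i$, where $b'$ depends only on $b$.*

*Proof.* We start with $S=\bigcup_iN_i$ and delete points one at a time, covering the part of the hull that is lost.

*One deletion.* Let $v\in S$ and $S'=S\setminus\{v\}\neq\emptyset$. Call a nonempty face $F$ of $\operatorname{conv}S'$ *visible* if $F=\operatorname{conv}S'\cap\{f=0\}$ for an affine function $f$ with $f\le0$ on $S'$ and $f(v)>0$. We allow $F=\operatorname{conv}S'$. A visible face has dimension at most two. For each visible face, fix such an $f$ and triangulate the face using its vertices. For each simplex $Y$ of the triangulation, create the pair
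$$\bigl(\operatorname{conv}(Y\cup\{v\}),\ \{f>0\}\bigr).$$
The halfspace of this pair misses $S'$.

These pairs cover $\operatorname{conv}S\setminus\operatorname{conv}S'$. Indeed, a point $x$ of this set lies on a segment from $v$ to a point of $\operatorname{conv}S'$. Let $y$ be the first point of the segment in $\operatorname{conv}S'$, so that $x\in[v,y)$. Describe $\operatorname{conv}S'$ by finitely many affine inequalities. One of them fails at points of $[v,y)$ arbitrarily close to $y$, so it is tight at $y$ and fails at $v$. Thus $y$ lies in a simplex $Y$ of a visible face, and the corresponding pair covers $x$.

Let $X_v$ be the set of vertices of the visible faces. Each visible face is also a face of $\operatorname{conv}X_v$, so Euler's formula shows that we create $O(|X_v|)$ pairs.

Suppose that $w\in X_v$ was already a vertex of $\operatorname{conv}S$, and take the function $f$ of a visible face containing $w$. Since $w$ does not maximize $f$ on $\operatorname{conv}S$, it has a neighbor with a larger value of $f$ in the graph of $\operatorname{conv}S$. That neighbor can only be $v$. Hence
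$$|X_v|\le\deg(v)+\#\{\text{points that become vertices when }v\text{ is deleted}\},\tag{1}$$
where $\deg$ is the degree in that graph, and non-vertices have degree zero.

*The order of deletions.* We use phases $i=J,J-1,\dots,0$. Let $M_i=\bigcup_{j<i}N_j$, so that $|M_i|<b2^i$. Phase $i$ starts with $M_i\subseteq S$ and $|S|\le b2^{i+2}$, which holds for $i=J$. It deletes points of $S\setminus M_i$ until $|S|\le b2^{i+1}$, which gives the starting condition for the next phase.

Before each deletion, more than half of $S$ lies outside $M_i$. The graph of $\operatorname{conv}S$ is planar, so its degrees sum to at most $6|S|$. We can therefore always delete a point of $S\setminus M_i$ of degree at most $12$.

Let $\mathcal P_i$ consist of the pairs created in phase $i$. Their halfspaces miss $M_i\supseteq N_{i-1}$. A vertex remains a vertex until it is deleted, so each point is counted at most once in the last term of (1). The sum of $|X_v|$ over the phase is thus at most $13b2^{i+2}$, and $|\mathcal P_i|=O(b2^i)$.

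After phase $0$, at most $2b$ points remain. By Carathéodory's theorem, their hull is covered by a number of simplices that depends only on $b$. Add each of these simplices to $\mathcal P_0$, paired with any open halfspace containing it. ∎

**Claim 4.8 (Progress of a round).** *If $s\ge4\sigma$, then $\mathsf{Round}(s)$ leaves at most $u/2$ points unresolved.*

*Proof.* Apply Lemma 4.5 to each halfspace of a smallest outer fence. At most $\sigma u/s\le u/4$ points of $P\setminus C$ remain unresolved.

For the points inside $C$, take $N_0,\dots,N_{J-1}$ from Lemma 4.6, and let $N_J$ be a smallest inner fence. Then $|N_J|\le2^J$, so Lemma 4.7 applies. Its polytope satisfies $P\cap C\subseteq K\subseteq C$.

Let $(T,H)\in\mathcal P_i$. We have $|U'\cap H|\le32t_i$. For $i\ge1$ this holds because $H$ misses $N_{i-1}$, and for $i=0$ it is trivial. By Corollary 4.3, some $G\in\mathcal D(U',32t_i,\varepsilon_i)$ lies in $T$ and contains all but $32\varepsilon_it_i$ points of $U'\cap T\cap H$.

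Since $G\subseteq T\subseteq C$, the set $G$ is bounded and all of its vertices are accepted in Step 4. All points of $P\cap G$ are then resolved. Summing over the pairs, the number of unresolved points of $P\cap C$ is at most
$$\sum_{i=0}^J b'2^i\cdot32\varepsilon_it_i=32b'u\sum_{i=0}^J\varepsilon_i\le\frac{32b'\varepsilon_*}{1-2^{-1/(2c)}}\,u.$$
The constants $b'$ and $c$ do not depend on $\varepsilon_*$. We fix $\varepsilon_*$ so that the right-hand side is at most $u/4$. ∎

> **Algorithm 2: $\mathsf{LearnBody}$**
>
> 1. Set $s=1$.
> 2. While the number $u$ of unresolved points exceeds $s$: run $\mathsf{Round}(s)$, and double $s$ if more than $u/2$ points remain unresolved.
> 3. Query each remaining unresolved point, and output $P\cap C$.

**Theorem 4.9 (Instance-optimal learning for $d\le3$).** *For $d\le3$, $\mathsf{LearnBody}$ makes $O(\sigma\log(2n/\sigma))$ queries on every instance.*

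*Proof.* By Claim 4.8, the budget is doubled only when $s<4\sigma$, so $s<8\sigma$ throughout. By Lemma 4.4, the rounds that end in a doubling cost $O(\sigma)$ in total. Step 3 also costs $O(\sigma)$.

Every other round halves $u$, and costs $O(\min\{\sigma,u\})$ because $s<u$. The total cost of these rounds is
$$O\Bigl(\sum_{j\ge0}\min\{\sigma,n2^{-j}\}\Bigr)=O\bigl(\sigma\log(2n/\sigma)\bigr).\qquad∎$$

In higher dimensions, Lemma 4.2 alone keeps the dependence on $n$ logarithmic.

**Theorem 4.10 (Learning in any fixed dimension).** *For every $d$ there are a constant $c'$ and a deterministic algorithm that makes $O(\sigma^{c'}\log(2n))$ queries on every instance.*

*Proof.* Run Algorithm 2 starting from $s=2$, with the following round. Let $U$ be the set of the $u$ unresolved points. For every $G\in\mathcal G(U,1/s)$, query the vertices of $G$ if it is bounded. Then, up to $\lceil(d+1)\ln s\rceil$ times, query a centerpoint of the unresolved points of $G$. The round makes $O(s^{c}\log s)$ queries.

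By Carathéodory's theorem, the two optimal fences give a cover of $P$ by at most $\sigma^{d+1}$ cells. Each cell $T$ is either a simplex inside $C$ or a closed halfspace disjoint from $C$. Let $G\subseteq T$ be the member given by Lemma 4.2.

In the first case all points of $U\cap G$ are resolved. In the second case every centerpoint is rejected, and at most a $1/s$ fraction of $U\cap G$ stays unresolved. So each cell retains at most $2u/s$ unresolved points, and the round halves $u$ once $s\ge4\sigma^{d+1}$. Hence $s<8\sigma^{d+1}$ throughout, and there are $O(\log(2n))$ rounds. ∎

The bound of [HJR21] in terms of convex position also extends to every dimension.

**Theorem 4.11.** *Let $\kappa$ be the largest size of a subset of $P$ in convex position. Visit the points of $P$ in uniformly random order, and query each one that is still unresolved. In every dimension, the expected number of queries is at most $3\kappa\ln(n/\kappa)+2\kappa+1$.*

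*Proof.* The $i$-th visited point of $P\cap C$ is queried only if it is a vertex of the hull of the first $i$ such points. This has probability at most $\min\{1,\kappa/i\}$. So the expected number of accepted queries is at most $\kappa+\kappa\ln(n/\kappa)$.

Let $W\neq\emptyset$ be the current set of unresolved points outside $C$. For each $p\in W$, choose a closed halfspace $H_p\ni p$ that minimizes $|W\cap H_p|$, and let $\tau$ be the average of these minima. Join each $p$ to the other points of $W\cap H_p$. The resulting graph has average degree at most $2(\tau-1)$, and its independent sets are in convex position. Turán's theorem gives $\kappa\ge|W|/(2\tau-1)$, so $\tau\ge|W|/(2\kappa)$.

Given the history, the next rejected query is uniform in $W$. It therefore resolves at least $\tau$ points of $W$ in expectation, whichever halfspace is returned. After $\lceil2\kappa\ln(n/\kappa)\rceil$ rejections, or at termination if that comes first, we thus have $\mathbb E|W|\le\kappa$. At most $|W|$ further rejections can occur. ∎

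## 5 Lower Bounds

We first show that the logarithm in Theorem 4.9 is necessary.

**Theorem 5.1 (Optimality for $d\le3$).** *Let $d\ge2$ and $k,m\ge1$. There is a set of $n=km$ points such that every randomized algorithm makes at least $k\log_2(1+n/k)$ expected queries on some instance with $\sigma\le2k+1$.*

*Proof.* Let $B$ be the unit ball. Choose distinct unit vectors $a_1,\dots,a_k$ and $\delta\in(0,1)$ such that the caps $\{x\in B:\langle a_i,x\rangle\ge1-\delta\}$ are disjoint. Place $m$ points on each open segment from $(1-\delta)a_i$ to $a_i$. For $\theta\in(1-\delta,1)^k$, let
$$C_\theta=\{x\in B:\langle a_i,x\rangle\le\theta_i\text{ for all }i\}.$$
These bodies induce $(m+1)^k$ labelings. The origin and the points $\theta_ia_i$ form an inner fence, and one halfspace per cap gives an outer fence. Thus $\sigma\le2k+1$.

For a query $q\notin B$, the oracle returns a halfspace disjoint from $B$ that depends only on $q$. A query $q\in B\setminus C_\theta$ lies in exactly one cap, say the $i$-th, and the oracle returns $\{x:\langle a_i,x\rangle\ge\langle a_i,q\rangle\}$.

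Each query therefore has at most two possible answers. A binary decision tree that distinguishes $(m+1)^k$ labelings has average depth at least $k\log_2(m+1)$ over these labelings. Averaging over the randomness of the algorithm completes the proof. ∎

From dimension four on, a point set can have a continuum of small inner fences, none of which helps unless it is known exactly.

**Theorem 5.2 (Impossibility for $d\ge4$).** *Let $d\ge4$, $m=\lfloor d/2\rfloor$ and $k\ge1$. There is a set of $n=k^m$ points in $\mathbb R^d$ such that every randomized algorithm, on some instance with $\sigma\le mk$, makes at least $n$ queries with probability one.*

*Proof.* Write $x=(x_1,\dots,x_m,x_0)$, where $x_1,\dots,x_m\in\mathbb R^2$ and $x_0$ is the remaining coordinate. For even $d$, set $x_0=0$. Let $A$ be a set of $k$ unit vectors in the plane, and let $P=A^m\times\{0\}$. For a vector $\lambda$ of $m$ positive numbers with sum one, let
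$$C_\lambda=\Bigl\{x:\ |x_0|+\sum_{i=1}^m\lambda_i\|x_i\|\le1\Bigr\}.$$

Let $v_{i,a}\in C_\lambda$ be the point whose $i$-th block is $a/\lambda_i$ and whose other coordinates vanish. Every $p=(a_1,\dots,a_m,0)\in P$ equals $\sum_i\lambda_iv_{i,a_i}$. Hence $P\subseteq C_\lambda$ and $\sigma\le mk$.

Enumerate the closed halfspaces with rational coefficients. For $q\notin C_\lambda$, the oracle returns the first one that contains $q$ and misses $C_\lambda$. One exists because $C_\lambda$ is compact and convex.

Fix a deterministic algorithm. There are countably many finite sequences of answers, so all of its queries, over all $\lambda$, belong to one countable set $Q$. Draw $\lambda$ uniformly from the open probability simplex. For a fixed $x$, the equation $\sum_i\lambda_i\|x_i\|=1$ has probability zero unless $\|x_i\|=1$ for all $i\ge1$. So, almost surely,
$$x\in Q\ \text{ and }\ \sum_{i=1}^m\lambda_i\|x_i\|=1\quad\Longrightarrow\quad\|x_1\|=\dots=\|x_m\|=1.\tag{2}$$

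Assume (2), and fix $p=(a_1,\dots,a_m,0)\in P$. The linear function $\varphi(x)=\sum_i\lambda_i\langle a_i,x_i\rangle$ is at most $1$ on $C_\lambda$ and equals $1$ at $p$. By Observation 3.2, $p$ is a convex combination of accepted queries. So some accepted query $x$ has $\varphi(x)=1$, and
$$1=\varphi(x)\le\sum_{i=1}^m\lambda_i\|x_i\|\le1-|x_0|.$$
It follows that $x_0=0$, that $\sum_i\lambda_i\|x_i\|=1$, and that each $x_i$ is a nonnegative multiple of $a_i$. By (2), $x=p$.

Thus, for almost every $\lambda$, the algorithm queries every point of $P$. For a randomized algorithm, Fubini's theorem gives a fixed $\lambda$ for which this happens with probability one. ∎

An algorithm that starts by trying the points $v_{i,a}$ for one particular $\lambda$ solves that instance with $mk$ queries. So the gap in Theorem 5.2 is a gap between correct algorithms, and does not come from a weakness of $\sigma$ as a benchmark.

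The proof uses a real parameter and places $P$ on the boundary of $C$. In $\mathbb R^5$ a polynomial gap appears without either feature.

**Theorem 5.3 (Impossibility with bounded precision).** *Let $k\ge3$ and $n=k^3$. For every randomized algorithm there is an instance with $n$ points in $\mathbb R^5$ on which it makes at least $\sigma\cdot k/(4\ln^2k)$ expected queries. The points, and the inequalities defining the body, have rational entries of $O(\log n)$ bits.*

*Proof.* Let $Z=\{1,\dots,k\}\times\{1,\dots,k^2\}$. Let $\mathcal L$ consist of the lines $z_2=az_1+b$ with integers $1\le a\le k$ and $|b|\le k^2$. There are at most $3k^3$ such lines. Each contains at most $k$ points of $Z$, and each point of $Z$ lies on exactly $k$ of them.

Put $\psi(z)=(z_1,z_2,z_1^2,z_1z_2,z_2^2)$, $P=\psi(Z)$ and $K=\operatorname{conv}P$. For $\ell\in\mathcal L$ and $y\in Z$, there are affine functions $f_\ell$ and $g_y$ on $\mathbb R^5$ with
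$$f_\ell(\psi(z))=(z_2-az_1-b)^2,\qquad g_y(\psi(z))=\|z-y\|^2.$$
Let $\delta=1/(16k^4)$. Form $S\subseteq\mathcal L$ by including each line independently with probability $\rho=(\ln k)/k$, and set
$$C_S=\{x\in K:\ g_y(x)\ge1/2\text{ for all }y\in Z,\ \ f_\ell(x)\ge\delta\text{ for all }\ell\in S\}.$$
This polytope contains the average of $P$ in its interior, and it contains no point of $P$.

An outer fence is given by the halfspaces $\{f_\ell\le0\}$ for $\ell\in S$, together with $\{g_y\le0\}$ for each $y$ that lies on no line of $S$. Hence
$$\mathbb E\,\sigma\le3k^3\rho+k^3e^{-\rho k}\le4k^2\ln k.\tag{3}$$

The oracle answers a query $q$ as follows.

- If $q\notin K$, it returns a halfspace disjoint from $K$, chosen independently of $S$.
- If $q\in K$ and $g_y(q)<1/2$ for some $y$, it returns $\{g_y\le g_y(q)\}$ for the first such $y$. This resolves only $\psi(y)$.
- Otherwise, if $f_\ell(q)<\delta$ for some $\ell\in S$, it returns $\{f_\ell\le f_\ell(q)\}$, which resolves the points of $\psi(Z\cap\ell)$. If there is no such line, it accepts.

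In the third case, at most one line of $\mathcal L$ satisfies $f_\ell(q)<\delta$. To see this, write $q=\mathbb E\,\psi(z)$ for a random point $z\in Z$. Then $f_\ell(q)<\delta$ implies $\Pr[z\notin\ell]<\delta$. Two such lines would meet in a point $y\in Z$ with $\Pr[z\ne y]<2\delta$. This would give $g_y(q)\le2\delta\cdot2k^4<1/2$, which is excluded in the third case.

So each answer reveals, for at most one line determined by the query, whether that line belongs to $S$. If the line was examined before, no new point is resolved. If not, it belongs to $S$ with conditional probability $\rho$. Each query thus resolves at most $\max\{1,\rho k\}=\ln k$ new points in conditional expectation.

All $k^3$ points must be resolved, so the expected number of queries is at least $k^3/\ln k$. Comparing this with (3), some $S$ has the claimed ratio. ∎
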